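# Multi-gene Interval Querying: How Far Is Maximum Information Gain Coding from Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum information gain coding (MIGC) always asks the admissible query whose answer has the largest entropy. Li and Fan applied it to DNA detection, where a query is an interval of exons and the answer tells which target genes lie inside, and found it nearly optimal on small random instances. We study its worst case for a fixed number $k\ge2$ of genes with an arbitrary joint prior. Let $L_m$ and $L^*$ be the expected numbers of queries of MIGC and of the best interval strategy, and let $\Lambda=\max\{2,\log(1/p_{\min})\}$. We prove that
$$L_m\le(\log_3 6)\,L^*+O_k(\Lambda/\log\Lambda).$$
The constant $\log_36\approx1.631$ is best possible for $k\ge6$, and the order of the additive term is best possible for every $k\ge2$. In particular, for two genes on $N$ exons, a skewed prior can force MIGC to use $\Theta(N)$ queries on average although $1+O(1/N)$ suffice. A simple confirmation step replaces the additive term by $O_k((L^*)^{8/9})$ for all priors. For independent genes, the best constant is $1$ when $k=2$ and $3/2$ when $k\ge3$.

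## I. Introduction

Identifying an unknown object with few questions is a source coding problem. If every question is allowed, as in the "Twenty Questions" game, Huffman coding is optimal. If the questions must come from a given family, finding an optimal decision tree is NP-hard in general [1], and greedy rules are commonly used.

Zhang, Sun and Chen [2] studied such a rule for yes/no questions, called greedy binary separation coding (GBSC). Li and Fan [3] extended it to questions with several answers under the name maximum information gain coding (MIGC). Their analysis compares MIGC with Shannon coding when the questions are unconstrained. For constrained questions they give experiments, one of which locates two genes by interval queries. On random priors over six exons, MIGC came within $0.16$ queries of the optimum in 95% of the trials.

We ask how much MIGC can lose in this detection problem when the sequence is long and the gene positions are correlated. The entropy of the prior does not settle the question, because the information that an interval can deliver depends on the correlations and on the earlier queries. We find two separate losses. One is a constant factor, caused by locating the genes in a poor order. The other is a delay at the end of the search, when one placement is almost certain and MIGC fails to confirm it.

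For a fixed number $k\ge2$ of genes, our contributions are the following.

(i) For every prior and every tie-breaking rule, MIGC uses at most $\log_36$ times the optimal expected number of queries, plus $O_k(\Lambda/\log\Lambda)$. The constant is sharp for $k\ge6$, and the order of the additive term is sharp for $k\ge2$.

(ii) For two genes on $N$ exons, which is the setting of [3], the worst-case ratio of MIGC to the optimum is $\Theta(N)$. Adding a confirmation step makes the ratio bounded, and at most $\log_36+o(1)$ as the optimum grows.

(iii) For independent genes, the sharp constant in (i) is $1$ for $k=2$ and $3/2$ for $k\ge3$.

Section II reviews earlier work. Section III gives the model and proves the upper bounds. Section IV presents three scenarios that give the lower bounds. Section V concludes.

## II. Related Works

### A. Searching for Several Targets

Cicalese, Damaschke and Vaccaro [4] studied interval group testing for splice sites, where a test reports only whether some target is present. Chang and Yap [5] solved a simultaneous search problem for two numbers, in which each probe is compared with both. Han, Rajan, Frazier and Jedynak [6] showed that the greedy entropy policy is within a factor $2$ of optimal for a problem with several targets. Their targets are i.i.d., their query sets are arbitrary, the answer is a count, and the objective is the entropy reduction after a fixed number of queries. Here the prior is arbitrary, the queries are intervals, and the objective is the expected time to exact identification.

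### B. Guarantees for Greedy Querying

For general query families, Garey and Graham [7] showed that greedy splitting has an unbounded approximation ratio. Dasgupta [8] gave an $O(\log(1/p_{\min}))$ ratio for binary queries and showed that skewed priors can mislead the greedy rule. Li, Liang and Mussmann [9] proved the ratio
$$\frac{12\log(1/p_{\min})}{\log L^*}+\ln\frac{p_{\max}}{p_{\min}}$$
for the rule that minimizes the heaviest answer class, which agrees with MIGC for binary queries. In our problem these bounds grow with the size of the instance, even for uniform priors.

Constant ratios are known for the greedy search for a single target in a tree, with edge queries [10] and with vertex queries [11]. We are not aware of an earlier constant-factor analysis for several correlated targets under interval queries.

## III. MIGC under Interval Queries

We first set up the problem, then explain where the constant comes from, and finally prove the upper bounds.

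### A. Multi-gene Interval Query Problem

Fix $k\ge2$. All constants in $O(\cdot)$ depend only on $k$. Logarithms are to base $2$ unless a base is shown, and $h$ is the binary entropy function.

The genes occupy positions $X=(X_1,\dots,X_k)\in[N]^k$, where $[N]=\{1,\dots,N\}$ is the set of exons. The prior $P$ is arbitrary, and may or may not allow genes to share an exon. A *placement* is a point in the support of $P$, and we assume that there are at least two. Let $p_{\min}$ be the smallest probability of a placement, and let $\Lambda=\max\{2,\log(1/p_{\min})\}$.

**Definition 1.** A *query* is an interval $I=(u,v]=\{u+1,\dots,v\}$ with $0\le u\le v\le N$. We call $u$ and $v$ its *cuts*. Its *answer* is $Y(I)=(Y_1(I),\dots,Y_k(I))$, where $Y_i(I)=\mathbf 1\{X_i\in I\}$.

A set and its complement give equivalent answers. We may therefore arrange the exons on a circle and use any arc as a query.

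We identify a node $f$ of a decision tree with the set of placements that reach it. Leaves are single placements, and every internal node has at least two children. Write $P_f=P(\cdot\mid f)$, and let $g(f)$ be the entropy under $P_f$ of the answer at $f$. The *weight* of a set of nodes is the sum of $P(f)$ over that set. The expected number of queries equals the weight of the internal nodes, and the chain rule gives
$$H(X)=\sum_{f\text{ internal}}P(f)\,g(f).\tag{1}$$
Fix an optimal tree, and let $T(x)$ be the depth of $x$ in it. Then $L^*=\mathbb E\,T(X)\ge1$.

**Definition 2** ([3])**.** *MIGC* asks at every internal node a query that maximizes $g(f)$, with ties broken arbitrarily. Its expected number of queries is $L_m$.

**Definition 3.** A placement $x$ *leads* an internal node $f$ if $P_f(x)\ge3/4$. An internal node with no leader is *open*.

**Definition 4.** *MIGC with confirmation* follows MIGC at open nodes. At a node led by $x$, it queries the single exon $x_i$ for some gene $i$ whose position is not yet certain. Its expected number of queries is $L_c$.

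Testing a very likely candidate directly is a familiar device. It is used, for example, in the comparison-and-equality strategy of [12].

We will use the standard estimates
$$1-4t^2\le h(\tfrac12+t)\le1-2t^2,\qquad h(p)\ge2\min\{p,1-p\}.\tag{2}$$
We also use the fact that a nonnegative integer variable with mean $\mu$ has entropy at most $\log(e(1+\mu))$.

### B. Intuition

An interval has $2^k$ conceivable answers but only two cuts. In the long run it is worth at most two bits.

**Lemma 1.** $H(X)\le2L^*+O(\log 2L^*)$.

*Proof.* List in order the $2T$ cuts on the path of $X$ in the optimal tree. For each cut, record which genes lie to its left. These records determine the answers, hence the later cuts, and finally $X$.

When a cut is processed, the earlier cuts divide $[N]$ into segments, and the earlier records give the segment of each gene. The new cut splits at most one segment. Unless that segment has genes on both sides of the cut, one bit determines the record. In the remaining case the number of occupied segments increases, which happens at most $k-1$ times.

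Let $V$ list the indices and records of these at most $k-1$ cuts. Each index is at most $2T$, so $H(V)=O(\log2L^*)$. Given $V$, the remaining bits form a prefix code for $X$ of length at most $2T$. Hence $H(X)\le H(V)+2L^*$. ∎

The following picture guides the proof. While two very uncertain genes lie in separate regions, one cut can work on each, and MIGC gains at least about $\log3$ bits. When only one gene, or one tight cluster of genes, is still uncertain, MIGC gains about one bit. The optimal strategy also needs one query for each bit of this second kind. So there are at most about $2L^*$ bits in total, and at most about $L^*$ of them are slow. The worst case costs
$$L^*+\frac{L^*}{\log3}=(\log_36)L^*.$$
This picture leaves out the nodes that have a leader. They are the source of the additive term.

### C. Near-optimality

**Theorem 1.** For fixed $k\ge2$, every $N$, every prior and every tie-breaking rule,
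$$L_m\le(\log_36)L^*+O(\Lambda/\log\Lambda).$$

**Corollary 1.** Fix $k$. Along any sequence of priors with $H(X)\to\infty$ and $\Lambda/H(X)$ bounded, we have $\limsup L_m/L^*\le\log_36$.

Indeed, $\Lambda\ge H(X)$, and Lemma 1 gives $H(X)=O(L^*)$, so the additive term is $o(L^*)$. The corollary covers uniform priors on arbitrary sets of placements of growing size.

**Theorem 2.** Under the assumptions of Theorem 1,
$$L_c\le(\log_36)L^*+O\big((L^*)^{8/9}\big).$$

**Theorem 3.** If $X_1,\dots,X_k$ are independent, then $\log_36$ can be replaced by $3/2$ in Theorems 1 and 2. If in addition $k=2$, it can be replaced by $1$.

Lemmas 2–6 bound the weight of the open nodes, and Lemma 7 treats the nodes with a leader. Let $0<\delta\le\delta_0$, where $\delta_0$ is a sufficiently small constant depending only on $k$. Put $\varepsilon=\delta^{1/3}$ and $\theta=3k\varepsilon$. In particular, we assume $kh(\delta)\le\varepsilon^2$ and $\theta\le1/2$.

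**Definition 5.** Consider an internal node $f$ with query $I$.

- Gene $i$ is *diffuse* if $P_f(X_i=a)\le\delta$ for every exon $a$. Otherwise it is *pinned*, and $z_i$ denotes a most likely position of it under $P_f$.
- Two genes are *apart* if they gave different answers to some query on the path to $f$.
- The node is *exceptional* if $P_f(Y_i(I)\ne\mathbf 1\{z_i\in I\})>\delta$ for some pinned gene $i$, or if $P_f(Y_i(I)\ne Y_j(I))>\delta$ for two genes $i,j$ that are not apart.

**Lemma 2.** In any decision tree, the exceptional nodes have weight at most $k/\delta^2+k^2/\delta$.

*Proof.* Along a path, a given pair of genes becomes apart at most once. So the nodes at which this happens with conditional probability above $\delta$ have weight at most $1/\delta$.

Now fix a gene $i$. Let $Z(x)$ be the set of exons $a$ such that $P_f(X_i=a)>\delta$ at some node $f$ on the path of $x$. For a fixed $a$, the topmost such nodes are disjoint, so
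$$P(a\in Z(X))\le P(X_i=a)/\delta.$$
Summing over $a$ gives $\mathbb E|Z(X)|\le1/\delta$.

Whenever gene $i$ is pinned and $Y_i(I)\ne\mathbf 1\{z_i\in I\}$, the exon $z_i\in Z(X)$ is permanently excluded for that gene. This happens at most $|Z(X)|$ times on the path of $X$. So the nodes at which it has conditional probability above $\delta$ have weight at most $1/\delta^2$. Summing over pairs and genes proves the lemma. ∎

In Lemmas 3–6, the tree is that of MIGC, with or without confirmation. In either case the query at an open node has maximum entropy.

Every open, non-exceptional node has a diffuse gene. Otherwise $g(f)\le kh(\delta)\le\varepsilon^2$, so by maximality and (2), every value $P_f(X_i\le c)$ is within $\varepsilon^2/2$ of $0$ or $1$. Each gene then has a position of probability at least $1-\varepsilon^2$. Some placement has probability at least $1-k\varepsilon^2\ge3/4$, which is impossible at an open node.

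Call an open, non-exceptional node *fast* if two of its diffuse genes are apart, and *slow* otherwise. Let $W_F$ and $W_S$ be the weights of the fast and the slow nodes.

**Lemma 3.** At a fast node, $g(f)\ge\log3-O(\delta)$. If the genes are independent, then $g(f)\ge2-O(\delta)$.

*Proof.* Two diffuse genes $A,B$ lie in complementary arcs $K,K'$ with $P_f$-probability one. Consider the arcs made of a final part of $K$ and the adjoining initial part of $K'$. The first part determines $Y_A$, and the second determines $Y_B$.

Grow the first part, one exon at a time, until $P_f(Y_A=1)\in[\frac13,\frac13+\delta]$. Then grow the second until $P_f(Y_A=0,Y_B=1)\in[\frac13,\frac13+\delta]$. Every answer now has probability at most $\frac13+\delta$, so the entropy is at least $-\log(\frac13+\delta)$.

For independent genes, every node is a product set and $P_f$ is a product distribution. We can then make both $Y_A$ and $Y_B$ fair to within $\delta$, so that every answer has probability at most $(\frac12+\delta)^2$. ∎

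**Definition 6.** Let $f$ be a slow node with query $(u,v]$. A placement $x\in f$ is *regular* at $f$ if $x_i=z_i$ for every pinned gene $i$, and one of the three sets $(0,u]$, $(u,v]$, $(v,N]$ contains all the diffuse genes.

**Lemma 4.** At a slow node $f$ with query $I$:

(a) $g(f)\ge1-4\delta^2$, and $|P_f(X_A\in I)-\frac12|\le\varepsilon$ for every diffuse gene $A$.

(b) $X$ is regular with $P_f$-probability at least $1-\theta$.

*Proof.* All probabilities and entropies are under $P_f$. Write $I=(u,v]$, fix a diffuse gene $A$, and let $\alpha(J)=P_f(X_A\in J)$. Call an arc $J$ *balanced* if $|\alpha(J)-\frac12|\le\varepsilon$.

Some interval has $\alpha$ within $\delta$ of $\frac12$, so $g(f)\ge1-4\delta^2$. The node is not exceptional, and no two diffuse genes are apart. Hence each $Y_i(I)$ agrees with a constant or with $Y_A(I)$, except with probability at most $\delta$. Thus
$$g(f)\le h(\alpha(I))+kh(\delta)\le h(\alpha(I))+\varepsilon^2.$$
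By (2), $I$ is balanced, which proves (a). By maximality, every arc $J$ also satisfies
$$H(Y(J))\le1+\varepsilon^2.\tag{3}$$

Fix another gene $B$. For balanced $J$, (2) and (3) give $H(Y_B(J)\mid Y_A(J))\le5\varepsilon^2$. Applying (2) again, we obtain:

$(*)$ If $J$ is balanced, then $Y_B(J)$ agrees with one of $0$, $1$, $Y_A(J)$, $1-Y_A(J)$, except with probability at most $\varepsilon$.

**Case 1: $B$ is diffuse.** Let $\sigma(J)=P_f(Y_A(J)\ne Y_B(J))$. By $(*)$, for balanced $J$ the number $\sigma(J)$ is within $2\varepsilon$ of $0$, $\frac12$ or $1$. We also know that $\sigma(I)\le\delta$.

Since $\alpha((0,u])\le\frac12+\varepsilon$ and $\alpha((0,v])\ge\frac12-\varepsilon$, there is a cut $c\in[u,v]$ for which $(0,c]$ is balanced. Transform $(u,v]$ into $(0,c]$ by moving one cut at a time one exon to the left. While both cuts can still move, move the left cut if $\alpha<\frac12$, and the right cut otherwise. Once one cut has arrived, $\alpha$ changes monotonically to its final value. So every intermediate interval is balanced.

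Each move changes $\sigma$ by at most $2\delta$. Therefore $\sigma$ cannot cross the gap between $2\varepsilon$ and $\frac12-2\varepsilon$, and $\sigma((0,c])\le2\varepsilon$. If $A$ and $B$ lie in different sets among $(0,u]$, $(u,v]$, $(v,N]$, then $I$ or $(0,c]$ separates them. This has probability at most $3\varepsilon$.

**Case 2: $B$ is pinned.** Of the two arcs $I$ and $[N]\setminus I$, let $K'$ contain $z_B$ and let $K$ be the other. Both are balanced, and $P_f(X_B\in K)\le\delta$.

Let $J'$ be any initial part of $K'$. We have $\alpha(J')\le\frac12+\varepsilon$ and $\alpha(K\cup J')\ge\frac12-\varepsilon$. So there is an adjoining final part $J''$ of $K$ for which $J=J''\cup J'$ is balanced.

Suppose that in $(*)$ the variable $Y_B(J)$ agrees with $Y_A(J)$ or with $1-Y_A(J)$. One of $J''$ and $K\setminus J''$ has $\alpha$-mass at least $\frac15$. By moving the end of $J$ inside $K$, we can therefore add or remove a set of $\alpha$-mass in $[\frac15,\frac15+\delta]$. Call the new arc $\tilde J$. Then $Y_B(\tilde J)=Y_B(J)$ except with probability at most $\delta$. Up to relabelling, the law of $(Y_A(\tilde J),Y_B(\tilde J))$ is thus within $O(\varepsilon)$ of $(\frac12,\frac3{10},\frac15,0)$. For small $\delta_0$ its entropy exceeds $1.4$, contradicting (3).

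Hence $Y_B(J)$ agrees with a constant in $(*)$. It follows that $P_f(X_B\in J')$ is at most $\varepsilon$ or at least $1-2\varepsilon$. As $J'$ grows from $\emptyset$ to $K'$, this probability rises from $0$ to at least $1-\delta$. It must jump by at least $1-3\varepsilon$ at a single exon, and that exon is $z_B$. So $P_f(X_B\ne z_B)\le3\varepsilon$.

A union bound over $B$ proves (b). ∎

The next lemma is the main step. It charges the slow nodes to the optimal tree at the rate of one query each, although the cluster of diffuse genes may change along a path.

**Lemma 5.** $\big(1-O(\delta^{1/4})\big)W_S\le L^*+O(\log2L^*)$.

*Proof.* Let $C$ be a nonempty set of genes. On the path of $x$ in the optimal tree, consider the first query that contains some but not all of the genes in $C$. Let $s_C(x)$ be the number of queries before it. One of its two cuts, denoted $c_C$, has genes of $C$ on both sides, and a bit $b_C(x)$ tells which. If there is no such query, put $s_C(x)=T(x)$ and $b_C(x)=0$. The side information $V=(s_C,b_C)_C$ satisfies $H(V)=O(\log2L^*)$, because $s_C\le T$.

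We describe a randomized procedure that receives a value of $V$ and walks down the greedy tree. It also keeps a pointer into the optimal tree, which starts at the root and only moves down.

At a node $f$ that is not slow, the procedure draws the answer according to $P_f$. At a slow node $f$, with query $(u,v]$ and set of diffuse genes $C$, it draws a uniform answer from $\{0,1\}^k$ with probability $\theta$. With probability $1-\theta$ it does the following instead.

1. While the pointer has depth less than $s_C$, advance it by one query. Use the positions $z_i$ to answer for the genes outside $C$, and one fair coin as the common answer for the genes in $C$.
2. Look at the node of depth $s_C$ on the pointer's path. If it is a leaf, answer $(u,v]$ according to its placement. Otherwise read off $c_C$ using $b_C$. Answer $\mathbf 1\{u<c_C<v\}$ for the genes in $C$, and use the positions $z_i$ for the others.

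The procedure aborts if an instruction is impossible. Otherwise it outputs the leaf it reaches in the greedy tree. Let $Q(x\mid V)$ be the probability of the output $x$.

Suppose that the procedure receives $V(x)$. Consider the run that uses steps 1 and 2 at exactly those slow nodes where $x$ is regular, and in which every draw agrees with $x$. Step 1 follows the true path of $x$, because the pinned genes are at their positions $z_i$ and the genes in $C$ answer alike before depth $s_C$. Step 2 gives the true answer, because $c_C$ lies between two genes of $C$, and all genes of $C$ lie in one of $(0,u]$, $(u,v]$, $(v,N]$. So this run outputs $x$. It tosses at most $T(x)$ fair coins in total.

By Lemma 4(b), the choice of mode and the uniform draw at a slow node contribute on average at most
$$(1-\theta)\log\frac1{1-\theta}+\theta\Big(k+\log\frac1\theta\Big)=h(\theta)+k\theta$$
to the negative logarithm of the probability of this run. Gibbs' inequality now gives
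$$H(X\mid V)\le\mathbb E\log\frac1{Q(X\mid V)}\le L^*+\sum_{f\text{ not slow}}P(f)g(f)+\big(h(\theta)+k\theta\big)W_S.$$
Add $H(V)$ to both sides, substitute (1), and use Lemma 4(a). This yields
$$\big(1-4\delta^2-h(\theta)-k\theta\big)W_S\le L^*+H(V).$$
Finally, $h(\theta)+k\theta=O(\delta^{1/4})$. ∎

**Lemma 6.** The open nodes have weight at most $\rho L^*+O((L^*)^{8/9})$, where $\rho=\log_36$. One may take $\rho=3/2$ for independent genes, and $\rho=1$ for two independent genes.

*Proof.* Choose $\delta=\delta_0(L^*)^{-4/9}$ and write $\Delta=(L^*)^{8/9}$. Then $\delta^{-2}$, $\delta^{1/4}L^*$ and $\log2L^*$ are all $O(\Delta)$. By Lemma 2, it suffices to bound $W_F+W_S$.

Put $\gamma=\log3$ in general, and $\gamma=2$ for independent genes. Equation (1) and Lemmas 1, 3 and 4 give
$$(\gamma-O(\delta))W_F+(1-4\delta^2)W_S\le2L^*+O(\log2L^*).$$
In particular, $W_F$ and $W_S$ are $O(L^*)$. Together with Lemma 5, this gives
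$$\gamma W_F+W_S\le2L^*+O(\Delta),\qquad W_S\le L^*+O(\Delta).$$
Multiply the first inequality by $1/\gamma$ and the second by $1-1/\gamma$, and add:
$$W_F+W_S\le(1+1/\gamma)L^*+O(\Delta).$$
This proves the first two statements.

Now consider two independent genes. At a fast node, Lemma 3 and (2) show that the answer of each gene is fair to within $\varepsilon$. At a slow node only one gene is diffuse, since otherwise Lemma 4(a) and independence would give $P_f(Y_1\ne Y_2)\ge\frac12-\varepsilon>\delta$.

If $x$ is regular at a slow node, the pinned gene $j$ has $x_j=z_j$. By independence, the posterior probability of $X_j=x_j$ never decreases along the path of $x$, so gene $j$ stays pinned. Hence all the slow nodes at which $x$ is regular have the same diffuse gene $i$. If there are no such nodes, take $i=1$.

Let $n(x)$ count these nodes together with the fast nodes on the path of $x$. By independence, $P(X_i=x_i)$ is the product along the path of the conditional probabilities of the answers of gene $i$. It is therefore at most $(\frac12+\varepsilon)^{n(x)}$. With $M(x)=\max_i\log(1/P(X_i=x_i))$, we obtain
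$$(1-O(\varepsilon))\big(W_F+(1-\theta)W_S\big)\le\mathbb E\,M(X).$$

When the position of one gene is fixed, the optimal tree gives a binary prefix code for the other. Applying Kraft's inequality to each gene gives $\mathbb E\,2^{M-T}\le2$. By Jensen's inequality, $\mathbb E\,M\le L^*+1$. Thus $W_F+W_S\le L^*+O(\Delta)$. ∎

**Lemma 7.** In an MIGC tree, each placement leads $O(\Lambda/\log\Lambda)$ nodes.

*Proof.* Fix a placement $x$. The nodes that it leads form a final part of its path. For an interval $J$, let $D(J)$ be the set of placements whose answer to $J$ differs from that of $x$. At a node $f$ led by $x$, with query $I$, put
$$r=1-P_f(x)\le\tfrac14,\qquad\lambda=\log\frac{1-r}r\ge1,\qquad\mu(J)=P_f(D(J))\le r.$$
The entropy of the answer to $J$ lies between $h(\mu(J))$ and $h(\mu(J))+k\mu(J)$. Also, $h'\ge\lambda$ on $(0,r]$. Since $I$ maximizes the entropy,
$$\mu(J)-\mu(I)\le\frac k\lambda\,\mu(I)\quad\text{for every interval }J.\tag{4}$$

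**Step 1: $\lambda$ soon becomes large.** The sets $D(\{x_i\})$ cover $f\setminus\{x\}$, so one of them has $P_f$-probability at least $r/k$. By (4), $\mu(I)\ge r/(k^2+k)$. Hence $\lambda=\log(P(x)/P(f\setminus\{x\}))$ increases by at least $1/(k^2+k)$ at each step. After $O(\sqrt\Lambda)$ steps we have $\lambda\ge k\sqrt\Lambda$.

**Step 2: comparison with a fixed list of intervals.** Call the cuts $0$, $N$, $x_i-1$ and $x_i$ $(1\le i\le k)$ *special*. They divide $[N]$ into at most $2k+1$ *zones*. Call an interval special if both of its cuts are. There are $O(k^2)$ special intervals.

Say that gene $i$ *precedes* gene $j$ in a zone if every possible position of $i$ in that zone lies to the left of every possible position of $j$ in it. This includes the case where one of the genes has no possible position there. Once such a relation holds, it continues to hold along the path. So all but $O(k^3)$ steps create no new relation. We claim that at each step creating no new relation,
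$$f\cap D(I)\subseteq D(J)\quad\text{for some special interval }J.\tag{5}$$

If $I$ contains no $x_i$, then it lies in a zone containing no $x_i$, and that zone serves as $J$.

Otherwise, write $I=(u,v]$ and $G=\{i:x_i\in I\}$. Call an exon $e$ a *witness* if, for some gene $i$, it is a possible position of $i$ at $f$ and $\mathbf 1\{e\in I\}\ne\mathbf 1\{x_i\in I\}$.

Suppose that $v$ is not special. Then $a<v<b$ for a zone $(a,b]$ containing no $x_i$. Since $I$ contains some $x_i$, we have $(a,v]\subseteq I$. After this step on the path of $x$, every gene in $G$ precedes every gene outside $G$ in this zone. No relation is new, so the same holds at $f$. A witness in $(a,v]$ belongs to a gene outside $G$, and a witness in $(v,b]$ belongs to a gene in $G$. Hence one of these two parts has no witness, and we move $v$ across that part to $a$ or $b$.

If $u$ is not special, it lies in a different zone, and we move it in the same way. The resulting special interval $J$ agrees with $I$ on all witnesses and on all $x_i$. This proves (5).

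**Step 3: counting.** Consider a step at which $\lambda\ge k\sqrt\Lambda$ and (5) holds. Let $f'$ be the child containing $x$. By (4) and (5),
$$P(f'\cap D(J))=P(f)\big(\mu(J)-\mu(I)\big)\le\Lambda^{-1/2}P(f\cap D(J)).$$
Moreover, $P(f\cap D(J))>0$, because $\mu(I)>0$. For fixed $J$, this quantity never increases along the path, and its positive values lie in $[2^{-\Lambda},1]$. So each special interval serves in at most $2\Lambda/\log\Lambda+1$ such steps. Adding the counts from the three steps proves the lemma. ∎

*Proof of Theorems 1–3.* A node led by $x$ has probability at most $\frac43P(x)$. By Lemma 7, the nodes of an MIGC tree that have a leader therefore have weight $O(\Lambda/\log\Lambda)$. With confirmation, each placement leads at most $k$ nodes, so this weight is at most $4k/3$. Lemma 6 bounds the weight of the remaining internal nodes.

There are at most $2^\Lambda$ placements, so a binary search for each gene in turn shows that $L^*\le k(\Lambda+1)$. Hence $(L^*)^{8/9}=O(\Lambda/\log\Lambda)$, and the three theorems follow. ∎

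## IV. Three Worst-case Scenarios

The lower bounds in this section hold for every tie-breaking rule. Each extends to larger $k$ by adding genes at known positions.

In all three scenarios, the genes occupy disjoint blocks of consecutive exons. The answer of a gene is then constant unless a cut falls strictly inside its block. So at most two genes have nonconstant answers. If two do, each of these answers is a comparison with a threshold.

### A. Two Genes with a Skewed Prior

**Theorem 4.** Let $k=2$. For every even $N\ge42$ there is a prior with
$$L^*=1+O(1/N),\qquad L_m\ge N/2-3,\qquad L_m\ge\big(\tfrac12-o(1)\big)\frac\Lambda{\log\Lambda},$$
where $o(1)$ refers to $N\to\infty$. Conversely, $L_m\le N-1$ for every prior on $N$ exons.

Thus the worst-case ratio for two genes is $\Theta(N)$. Also, the order of the additive term in Theorem 1 cannot be reduced, even if the leading constant is increased.

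*Proof.* Consider the indicator vectors of the queries on a path of any decision tree, together with the all-one vector. They are linearly independent over $\mathbb F_2$, since otherwise some answer would be determined by the earlier ones. So every tree has depth at most $N-1$.

For the lower bound, write $N=2n+2$ and $\tau=n^{-2}$. For $0\le a,b\le n$, let $\langle a,b\rangle$ denote the placement with gene 1 at exon $1+a$ and gene 2 at exon $n+2+b$. Give $\langle0,0\rangle$ mass $1$. For $2\le j\le n$, give mass $w_j=\tau^{n+1-j}$ to each of the three placements
$$\langle j,j\rangle,\qquad\langle j,j-1\rangle,\qquad\langle j-1,j\rangle,$$
which form *level $j$*. The prior is proportional to these masses.

The levels have total mass at most $4\tau$. The query $\{1\}$ isolates $\langle0,0\rangle$, so $L^*\le1+4\tau N=1+O(1/N)$.

Let $f_j$ consist of $\langle0,0\rangle$ and the levels up to $j$, and let $W$ be its total mass. We claim that MIGC asks $I_j=(j,n+1+j]$ at $f_j$, for every $j\ge2$. The answer to $I_j$ is
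$$U=(\mathbf 1\{a\ge j\},\mathbf 1\{b<j\}).$$
It isolates the three placements of level $j$ and leaves $f_{j-1}$ as the fourth class.

A query that gives four different answers on $\langle0,0\rangle$ and level $j$ must split these four placements two against two in each coordinate. Only $I_j$ does so. Under any other query, with answer $Y$, two of the four share an answer. They have different values of $U$, and each has mass at least $w_j$. With entropies taken under $P_{f_j}$, (2) gives
$$W\,H(U\mid Y)\ge2w_j.$$

The levels below $j$ have total mass $\beta\le4\tau w_j$, and every placement has mass at least $\tau^n$. Hence, for $n\ge20$,
$$W\,H(Y\mid U)\le W\,H(X\mid U)\le\log(1+\beta)+\beta(1+2n\log n)\le\frac{4(3+2n\log n)}{n^2}\,w_j<2w_j.$$
It follows that $H(Y)=H(U)+H(Y\mid U)-H(U\mid Y)<H(U)$, which proves the claim.

So MIGC spends $n-1$ queries on $\langle0,0\rangle$, and
$$L_m\ge\frac{n-1}{1+4\tau}\ge n-2=\frac N2-3.$$
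Finally, $\Lambda=2(n-1)\log n+O(1)$, so $\Lambda/\log\Lambda=(2+o(1))n$. ∎

**Remark 1.** The delay is caused by the extra answers. On the same prior, locate gene 1 by GBSC, reading only its answer, and then locate gene 2. The first query separates $a=0$ from $a\ge1$, so the expected cost is $1+O(1/N)$. Four-answer MIGC can therefore be worse than this binary strategy by a factor of order $N$.

### B. Six Correlated Genes with a Uniform Prior

In this scenario, a few weakly informative queries unlock a faster search. The treasure-hunt example in [13] uses the same general idea in a different query model.

**Theorem 5.** Let $k=6$ and $n=3^t$ with $t\ge1$. There is a uniform prior on $8n^2$ placements with
$$L^*\le\log n+5,\qquad L_m,L_c\ge(\log_36)\log n+1.$$

Here $\Lambda=O(\log n)$, so the constant in Theorems 1 and 2 and in Corollary 1 is best possible for $k\ge6$.

*Proof.* Let $U$, $S$ and $R$ be independent and uniform on $[n]$, $\{3,4,5,6\}$ and $\{\pm1,\dots,\pm n\}$, respectively. Genes 1 and 2 have blocks of $n$ exons, and both sit at offset $U$. Genes $3,\dots,6$ have blocks with offsets $-n,\dots,n$. Gene $S$ sits at offset $R$, and the other three sit at offset $0$.

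Three single-exon queries determine $S$. After that, one cut in the block of gene 1 and one in the block of gene $S$ run binary searches for $U$ and $R$ at the same time. Thus $L^*\le3+\lceil\log2n\rceil\le\log n+5$.

Now consider a node at which $U$ is uniform on $3^s$ consecutive values, with $s\ge1$, and nothing else is known. There are three kinds of query.

- If at most one gene has a nonconstant answer, the entropy is at most $1$.
- If two genes have nonconstant answers and one of them is among $3,\dots,6$, the less likely answer of that gene has probability at most $1/8$. The entropy is at most $1+h(1/8)<1.55<\log3$.
- If the two genes are 1 and 2, the query compares $U$ with two thresholds. The entropy is at most $\log3$, with equality exactly when the range of $U$ is split into equal thirds.

So MIGC spends its first $t$ queries trisecting $U$, and learns nothing about $(S,R)$. These nodes are open, so confirmation changes nothing.

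For fixed $U$ and $S$, the later answers form a binary prefix code for $R$, whose mean length is at least $\log2n$. The total is at least $t+\log2n=(\log_36)\log n+1$. ∎

### C. Three Independent Genes

For independent genes, the two cuts act like two machines and the genes act like jobs. The next example adapts Graham's tight example for list scheduling [14].

**Theorem 6.** Let $k=3$. For every $t\ge1$ there are independent, uniformly distributed genes with $\Lambda\le4t$, $L^*\le2t$ and $L_m,L_c\ge3t-1$.

Hence the constant $3/2$ in Theorem 3 is best possible for $k\ge3$. The constant $1$ for $k=2$ is best possible as well, since no strategy beats $L^*$ and the additive terms are $o(L^*)$ for uniform priors.

*Proof.* Let the genes be uniform on blocks of $2^t$, $2^t$ and $4^t-1$ exons. One cut can search for gene 3 while the other searches for gene 1 and then for gene 2. So $L^*\le2t$.

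A query has entropy at most $2$, and equality requires two fair answers. Gene 3 cannot give a fair answer while it is uniform on an odd number of exons. Therefore MIGC, with or without confirmation, halves the ranges of genes 1 and 2 in each of its first $t$ queries. It then needs at least $\log(4^t-1)\ge2t-1$ further queries on average to find gene 3. ∎

## V. Conclusion

We have bounded the loss of MIGC in interval detection of a fixed number of genes under an arbitrary prior. The loss consists of a factor $\log_36$, which is sharp for six or more genes, and an additive term of order $\Lambda/\log\Lambda$, which is sharp already for two genes. Confirming a placement once its posterior probability reaches $3/4$ removes the dependence on $\Lambda$. For independent genes, the sharp factor is $1$ with two genes and $3/2$ with more.

We have not determined the best leading constant for correlated priors with $2\le k\le5$. It lies in $[1,\log_36]$ for $k=2$, and in $[3/2,\log_36]$ for $k=3,4,5$. We have also not optimized the dependence of the additive terms on $k$.
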